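\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\bullet$\par\medskip}

\begin{document}
\title{Asymptotic spectra of grid graphs with a uniform local structure: a short proof by truncated plane waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Let $\Omega\subseteq[0,1]^d$ have positive measure and a boundary of measure zero. Consider the undirected grid graphs in $\Omega$ obtained by repeating a fixed finite pattern, with matrix-valued symbol $f$, and by multiplying the weights by an almost everywhere continuous real function $p$, possibly unbounded. Adriani, Bianchi and Serra-Capizzano showed, by means of generalized locally Toeplitz sequences, that the eigenvalues of the adjacency matrices are distributed like $p(x)f(\theta)$. We give a one-page proof of this theorem, with the symbol taken on $\Omega\times[-\pi,\pi]^d$. It uses only the diagonalization of Hermitian matrices, the orthogonality of exponentials, and bounded convergence.

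\section{Introduction}
The diamond Toeplitz grid graphs of \cite{ABS} are built by placing a copy of a graph with $\nu$ nodes in every cell of a fine grid, linking nearby copies by a fixed rule, multiplying the weights by a function $p$ of the position, and discarding the nodes outside a domain $\Omega$. The main result there, \cite[Theorem 4.2]{ABS}, identifies the Weyl distribution of the adjacency matrices: if $\Omega$ has positive measure and negligible boundary, and $p$ is continuous almost everywhere (a.e.), then the symbol is $p(x)f(\theta)$, where $f$ is the trigonometric polynomial of the linking rule.

We derive this from two facts about plane waves cut off to a box which contains many cells but has small diameter:
\begin{description}
\item[a)] the trace of a matrix is an exact average of its quadratic form over these waves;
\item[b)] for almost every $x\in\Omega$, a wave located at $x$, with frequency $\theta$ and directed along an eigenvector of $p(x)f(\theta)$, is an approximate eigenvector of the adjacency matrix.
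\end{description}
Bounded convergence joins a) and b), and this is the entire argument.

Three other routes are available. The proof in \cite{ABS} relies on the algebra of multilevel block Generalized Locally Toeplitz (GLT) sequences, on the distribution theorem for that algebra, and on a restriction from the cube to $\Omega$; a general theory of such restrictions was later worked out in \cite{Bar}. The method of moments goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}. The survey \cite[Section 2]{BAM} regards it as the simplest approach, and carries it out for one-level (block) matrices with bounded coefficients, not necessarily banded. It expands the traces of all powers, passes to Riemann sums, and applies the Weierstrass theorem on an interval containing all the spectra. To reach the present theorem one must also deal with $\partial\Omega$ and with unbounded $p$. Finally, one can use local convergence of graphs, as in \cite{BL}, which calls for limit operators on infinite graphs and convergence of their resolvents.

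The proof below applies the adjacency matrix once, to an explicit vector. It has no powers, polynomial approximation, rank perturbations or infinite-dimensional operators, and it quotes no distribution theorem, not even for Toeplitz matrices. Nor does it proceed by cases: $\partial\Omega$ and the discontinuities of $p$ form a null set in an integral, and only the test function has to be bounded.

The underlying idea is not ours. Computing traces with coherent states is due to Berezin \cite{Ber} and Lieb \cite{Lieb}; see \cite{CM} for Szeg\H{o}-type theorems obtained in this way, and \cite{KS} for tridiagonal matrices with slowly varying entries. The closest argument we know is \cite[Theorem 2.6]{ACM}, where the small spectral variance of a coherent state gives trace limits for Toeplitz operators with bounded continuous symbols. Wave packets appear as approximate eigenvectors of variable-coefficient Toeplitz matrices in \cite{TC}, and freezing the coefficients on boxes is the starting point of the locally Toeplitz theory \cite{Til,BG}. Our contribution is to run this argument pointwise in $x$, so that it yields the whole graph theorem in one pass.

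Section~\ref{s:back} fixes the notation and proves the only lemma. Section~\ref{s:graphs} describes the graphs, Section~\ref{s:main} contains the proof, and Section~\ref{s:end} concludes. Four formulas in the preprint \cite{ABS} need a small correction for the theorem to hold; we use the corrected forms and justify them in Appendix~\ref{s:app}.

\section{Background and definitions}\label{s:back}
For $n=(n_1,\dots,n_d)\in\mathbb N^d$ we put $N(n)=n_1\cdots n_d$, and $n\to\infty$ stands for $\min n:=\min_j n_j\to\infty$. Inequalities between $d$-indices are componentwise. We write $\mu$ for Lebesgue measure, $\T=[-\pi,\pi]^d$, and $d\sigma=(2\pi)^{-d}d\theta$. For a Hermitian matrix $H$, the matrix $F(H)$ is defined by diagonalization. Thus $\tr F(H)$ is the sum of the values of $F$ at the eigenvalues, and $\|F(H)\|\le\|F\|_\infty$.

\begin{defn}[Regular domain]
A set $\Omega\subseteq[0,1]^d$ is \textnormal{regular} if $\mu(\partial\Omega)=0$ and $\mu(\Omega)>0$.
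\end{defn}

\begin{defn}[Eigenvalue distribution]\label{d:weyl}
Let $X_n$ be Hermitian of size $d_n$, and let $g:\Omega\times\T\to\C^{\nu\times\nu}$ be measurable with Hermitian values. We write $\{X_n\}_n\sim_\lambda g$ if
\begin{equation}\label{e:weyl}
\lim_{n\to\infty}\frac{\tr F(X_n)}{d_n}
=\frac1{\nu\,\mu(\Omega)}\int_\Omega\int_\T\tr F(g(x,\theta))\,d\sigma\,dx
\end{equation}
for every continuous $F:\R\to\C$ with compact support.
\end{defn}

The next lemma is a form of Chebyshev's inequality. It needs no bound on the norms of the matrices.

\begin{lem}\label{l:quasi}
Let $H_n$ be Hermitian matrices, $u_n$ unit vectors, and $\lambda\in\R$. If $\|(H_n-\lambda I)u_n\|\to0$, then $u_n^*F(H_n)u_n\to F(\lambda)$ for every bounded continuous $F:\R\to\C$.
\end{lem}
\begin{pf}
Given $\varepsilon>0$, since $F$ is bounded and continuous at $\lambda$, there is $c$ such that $|F(s)-F(\lambda)|\le\varepsilon+c(s-\lambda)^2$ for all $s\in\R$. Expanding $u_n$ in an orthonormal eigenbasis of $H_n$ gives
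\[
|u_n^*F(H_n)u_n-F(\lambda)|\le\varepsilon+c\,\|(H_n-\lambda I)u_n\|^2 ,
\]
and the last term tends to zero.
\end{pf}

\section{Diamond Toeplitz grid graphs}\label{s:graphs}
Fix a finite set $S\subset\Z^d$ with $0\in S=-S$, and real $\nu\times\nu$ matrices $A_t$, $t\in\Z^d$, such that $A_{-t}=A_t^T$ and $A_t=0$ for $t\notin S$. These data do not depend on $n$. Their symbol is the Hermitian matrix
\begin{equation}\label{e:f}
f(\theta)=\sum_{t\in S}A_t\,\e^{\iu t\cdot\theta}.
\end{equation}
In the language of \cite{ABS}, $A_0$ is the adjacency matrix of the mold graph and the other nonzero $A_t$ are the linking-graph operators and their transposes.

For each $k$ with $\mathbf 1\le k\le n$, the $k$-th \emph{diamond} consists of the nodes $(k,r)$, $r=1,\dots,\nu$. We place them at arbitrary points $x_{k,r}$ of the cell
\[
C_k=\prod_{j=1}^d\Big(\frac{k_j-1}{n_j},\frac{k_j}{n_j}\Big].
\]
This includes the standard immersion, in which each diamond is lined up along the first axis:
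\begin{equation}\label{e:imm}
x_{k,r}=\Big(\frac{\nu(k_1-1)+r}{\nu n_1+1},\frac{k_2}{n_2+1},\dots,\frac{k_d}{n_d+1}\Big).
\end{equation}

\begin{defn}[Diamond Toeplitz grid graph in $\Omega$]\label{d:graph}
Given $\Omega\subseteq[0,1]^d$ and $p:[0,1]^d\to\R$, this is the graph with node set $V_n=\{(k,r):x_{k,r}\in\Omega\}$ and real symmetric adjacency matrix
\[
(W_n)_{(k,r),(l,r')}=p\Big(\frac{x_{k,r}+x_{l,r'}}2\Big)\,(A_{k-l})_{r,r'},
\qquad (k,r),(l,r')\in V_n.
\]
\end{defn}

\begin{rem}
A diamond near $\partial\Omega$ may lie only partly in $V_n$, and the midpoint of an edge may fall outside $\Omega$. If $p$ is given only on a regular $\Omega$, any extension to the cube will do, because almost every point of $\Omega$ is interior.
\end{rem}

\section{Main spectral results}\label{s:main}
We state the scalar case first. It is \cite[Theorem 4.1]{ABS}, and it is the case $\nu=1$ of the theorem that follows.

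\begin{thm}
Let $\nu=1$, let $\Omega$ be regular, and let $p$ be continuous at almost every point of $\Omega$. Then $\{W_n\}_n\sim_\lambda p(x)\sum_{t\in S}A_t\cos(t\cdot\theta)$ on $\Omega\times\T$.
\end{thm}

\begin{thm}\label{t:main}
Let $\Omega$ be regular and let $p$ be continuous at almost every point of $\Omega$, not necessarily bounded. Then the matrices of Definition~\ref{d:graph} satisfy
\[
\{W_n\}_n\sim_\lambda g,\qquad g(x,\theta)=p(x)f(\theta),\quad (x,\theta)\in\Omega\times\T .
\]
Moreover, \eqref{e:weyl} holds for every bounded continuous $F$.
\end{thm}
\begin{pf}
Fix a bounded continuous $F$ and a sequence of indices $n\to\infty$. Put $m=\lfloor\sqrt{\min n}\rfloor$, and partition $\{k:\mathbf 1\le k\le n\}$ into boxes whose sides have between $m$ and $2m$ elements. For $x\in(0,1]^d$, let $Q=Q_n(x)$ be the box containing the index of the cell of $x$. For $\theta\in\T$, define the truncated plane wave $\Phi=\Phi_n(x,\theta):\C^\nu\to\C^{V_n}$ by
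\[
(\Phi v)_{k,r}=\begin{cases}|Q|^{-1/2}\,\e^{-\iu k\cdot\theta}\,v_r&\text{if }k\in Q,\\ 0&\text{otherwise,}\end{cases}
\qquad (k,r)\in V_n,
\]
and set
\[
\varphi_n(x,\theta)=\tr\big(\Phi^*F(W_n)\Phi\big).
\]
Since $\|\Phi\|\le1$, we have $|\varphi_n|\le\nu\|F\|_\infty$.

\medskip\noindent\emph{a) The integral of $\varphi_n$.}
Written out,
\[
\varphi_n(x,\theta)=\frac1{|Q|}\sum_{r=1}^\nu\ \sum_{\substack{k,l\in Q\\ (k,r),(l,r)\in V_n}}\e^{\iu(k-l)\cdot\theta}\,F(W_n)_{(k,r),(l,r)} .
\]
Integration in $\theta$ leaves only the terms with $k=l$. Each box $Q$ equals $Q_n(x)$ on a set of points $x$ of measure $|Q|/N(n)$. Hence
\begin{equation}\label{e:trace}
\int_{(0,1]^d}\int_\T\varphi_n\,d\sigma\,dx=\frac{\tr F(W_n)}{N(n)} .
\end{equation}

\medskip\noindent\emph{b) The pointwise limit of $\varphi_n$.}
Fix $x$ and $\theta$. Let $b=\max_{t\in S}\|t\|_\infty$, and let $Q^+$ and $Q^-$ be the boxes in $\Z^d$ obtained from $Q$ by moving every face outwards and inwards by $b$, respectively. Since $m\to\infty$, we have $|Q^\pm|/|Q|\to1$. All points of the cells $C_k$, $k\in Q^+$, are within sup-distance $(2m+b)/\min n$ of $x$, and this distance tends to zero.

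If $x\notin\overline\Omega$, these cells eventually miss $\Omega$. Then $\Phi=0$ and $\varphi_n(x,\theta)=0$.

Now let $x$ be an interior point of $\Omega$ at which $p$ is continuous. For large $n$ these cells lie in $\Omega$, so the diamonds indexed by $Q^+$ lie entirely in $V_n$ and $\Phi$ is an isometry. By continuity, the $\nu\times\nu$ blocks of $W_n$ satisfy
\begin{equation}\label{e:freeze}
(W_n)_{k,l}=p(x)A_{k-l}+o(1)\qquad\text{uniformly for }k,l\in Q^+ .
\end{equation}
Let $v$ be a unit eigenvector of $g(x,\theta)$ with eigenvalue $\lambda$, and consider the residual $\rho=(W_n-\lambda I)\Phi v$. Its blocks $\rho_k$ vanish for $k\notin Q^+$. For $k\in Q^+\setminus Q^-$, the block $\rho_k$ is a sum of at most $|S|+1$ terms, each $O(|Q|^{-1/2})$ by \eqref{e:freeze}. For $k\in Q^-$ we have $k-t\in Q$ for all $t\in S$, and so
\[
\rho_k=|Q|^{-1/2}\e^{-\iu k\cdot\theta}\Big(\sum_{t\in S}\big(p(x)A_t+o(1)\big)\e^{\iu t\cdot\theta}v-\lambda v\Big)=o(|Q|^{-1/2}).
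\]
These bounds are uniform in $k$, whence
\[
\|\rho\|^2\le O(1)\,\frac{|Q^+\setminus Q^-|}{|Q|}+o(1)\longrightarrow0 .
\]
Lemma~\ref{l:quasi} gives $v^*\Phi^*F(W_n)\Phi v\to F(\lambda)$. Summing over an orthonormal eigenbasis of $g(x,\theta)$, we obtain $\varphi_n(x,\theta)\to\tr F(g(x,\theta))$.

\medskip\noindent\emph{Conclusion.}
The two cases in b) cover almost every $x$. By \eqref{e:trace} and bounded convergence,
\[
\frac{\tr F(W_n)}{N(n)}\longrightarrow\int_\Omega\int_\T\tr F(g(x,\theta))\,d\sigma\,dx .
\]
For $F\equiv1$ this reads $|V_n|/N(n)\to\nu\mu(\Omega)$. The quotient of the two limits is \eqref{e:weyl}.
\end{pf}

The same argument gives the statement of \cite{ABS} on graph-Laplacians.

\begin{cor}
In the setting of Theorem~\ref{t:main}, let $\Delta_n=D_n+K_n-W_n$, where $D_n$ is the degree matrix and $K_n$ is a real diagonal potential. Assume that, for some $c\in\R$, the diagonal entries of $D_n+K_n$ are $c\,p(x_{k,r})+o(1)$, uniformly on $V_n$. Then $\{\Delta_n\}_n\sim_\lambda p(x)(cI-f(\theta))$ on $\Omega\times\T$.
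\end{cor}
\begin{pf}
We used only that $W_n$ is Hermitian, that its blocks vanish for $k-l\notin S$, and \eqref{e:freeze}. The matrix $\Delta_n$ has these three properties, with $A_0$ replaced by $cI-A_0$ and $A_t$ by $-A_t$ for $t\ne0$.
\end{pf}

\section{Conclusions}\label{s:end}
The distribution theorem for diamond Toeplitz grid graphs reduces to one trace identity and one residual estimate. The proof also shows where the symbol comes from: for almost every $x\in\Omega$, each eigenpair of $p(x)f(\theta)$ produces an explicit approximate eigenvector of the graph. We have used the symmetry of the weights and the finiteness of $S$. Like the theorem itself, the argument does not control a set of $o(|V_n|)$ eigenvalues, so spectral gaps and outliers require other tools.

\appendix
\section{Appendix}\label{s:app}
We list the differences between our formulas and those printed in the preprint \cite{ABS}. None of them is an additional hypothesis.

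\begin{enumerate}
\item \emph{Normalization.} The factor $1/\nu$ in \eqref{e:weyl} is missing from \cite[Definition 2.9]{ABS}. Without it, for bounded $p$ and for $F=1$ on a large interval, the two sides would be $1$ and $\nu$.

\item \emph{Immersion.} The first coordinate in \eqref{e:imm} is printed as $(k_1+r-1)/(\nu n_1+1)$. The two formulas agree for $\nu=1$. For $\nu\ge2$ the printed map is not injective, and in the limit it fills only the slab $x_1\le1/\nu$, so it cannot detect the rest of $\Omega$.

\item \emph{Directions.} The block symbol in \cite[Proposition 3.4]{ABS} is printed with the phase $t_k\cdot\theta$ for all the directions $[t_k]_\alpha^+$ associated with $t_k$. The phase must be $[t_k]_\alpha^+\cdot\theta$, as it is in the scalar symbol of \cite{ABS}, and this gives \eqref{e:f}. For example, take $d=2$, $\nu=1$, $p\equiv1$, $\Omega=[0,1]^2$, $A_{\pm(1,1)}=2$, $A_{\pm(1,-1)}=1$, and all other $A_t=0$. Then
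\[
f(\theta)=4\cos(\theta_1+\theta_2)+2\cos(\theta_1-\theta_2),
\]
all eigenvalues lie in $[-6,6]$, and $\tr W_n^2/|V_n|\to10$. The printed formula gives $6\cos(\theta_1+\theta_2)$, whose mean square is $18$.

\item \emph{Frequency domain.} Theorem 4.2 of \cite{ABS} is printed with $[0,\pi]^d$, whereas its scalar case and its corollary have $[-\pi,\pi]^d$. The two choices are equivalent whenever the eigenvalues of $f(\theta)$ are even in each $\theta_j$. This always holds for $d=1$, because $f(-\theta)=f(\theta)^T$. In general the smaller domain is not correct: in the example above $\tr W_n=0$, but the mean of $f$ over $[0,\pi]^2$ is $-8/\pi^2$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABS} A. Adriani, D. Bianchi, S. Serra-Capizzano, \emph{Asymptotic spectra of large (grid) graphs with a uniform local structure}, arXiv:2002.00463 (2020).
\bibitem{ACM} T. Alvarez, T. Camper, M. Mitkovski, \emph{Orthogonality, spectral filling, and uncertainty}, arXiv:2610.02484 (2026).
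\bibitem{Bar} G. Barbarino, \emph{A systematic approach to reduced GLT}, arXiv:2010.03492 (2020).
\bibitem{BG} G. Barbarino, C. Garoni, \emph{Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices}, arXiv:1805.08708.
\bibitem{Ber} F. A. Berezin, \emph{Covariant and contravariant symbols of operators}, Math. USSR Izv. 6 (1972), 1117--1151.
\bibitem{BL} C. Bordenave, M. Lelarge, \emph{Resolvent of large random graphs}, arXiv:0801.0155 (2008).
\bibitem{BAM} A. Bourget, A. Alvarez Loya, T. McMillen, \emph{Spectral asymptotics for Kac--Murdock--Szeg\H{o} matrices}, arXiv:1610.00084 (2016).
\bibitem{CM} T. Camper, M. Mitkovski, \emph{A semi-classical Szeg\H{o}-type limit theorem for Toeplitz operators}, arXiv:2411.19298 (2024).
\bibitem{KMS} M. Kac, W. L. Murdock, G. Szeg\H{o}, \emph{On the eigenvalues of certain Hermitian forms}, J. Rational Mech. Anal. 2 (1953), 767--800.
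\bibitem{KS} J. N. Kriel, F. G. Scholtz, \emph{Eigenvalue distributions from a star product approach}, arXiv:1206.0820 (2012).
\bibitem{Lieb} E. H. Lieb, \emph{The classical limit of quantum spin systems}, Comm. Math. Phys. 31 (1973), 327--340.
\bibitem{Til} P. Tilli, \emph{Locally Toeplitz sequences: spectral properties and applications}, Linear Algebra Appl. 278 (1998), 91--120.
\bibitem{TC} L. N. Trefethen, S. J. Chapman, \emph{Wave packet pseudomodes of twisted Toeplitz matrices}, Comm. Pure Appl. Math. 57 (2004), 1233--1264.
\end{thebibliography}
\end{document}
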